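# A SHORT CONVERGENCE PROOF FOR THE SELF-ADAPTIVE PARALLEL EXTRAGRADIENT METHOD WITH GOLDEN RATIO IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Abass's self-adaptive parallel extragradient method with golden ratio Δ-converges to a common solution of finitely many equilibrium problems in a Hadamard space. The hypotheses are the original ones: a common solution exists, and the bifunctions are pseudomonotone, of Lipschitz type, Δ-upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. The proof evaluates one two-sided inequality at three test points. The published step size rule has two arguments transposed. We prove the theorem for the corrected rule and show by an example that the correction is necessary.

**2020 Mathematics Subject Classification.** 47J25; 47H05; 65K15; 90C33.

**Key words and phrases.** equilibrium problem; Hadamard space; extragradient method; golden ratio; Δ-convergence.

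## 1. Introduction

Let $(\mathcal H,d)$ be a Hadamard space and let $\Upsilon_1,\dots,\Upsilon_m:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The common equilibrium problem is to

$$\text{find } q\in\mathcal H \text{ such that } \Upsilon_i(q,h)\ge 0\quad\text{for all } h\in\mathcal H,\ i=1,\dots,m. \tag{1}$$

Its solution set is denoted by $\Omega$. For one pseudomonotone bifunction $\Upsilon$ in a linear space, Tran et al. [17] studied the extragradient scheme

$$\begin{cases} v_t=\arg\min_h\{\Upsilon(u_t,h)+\frac1{2\mu_t}d^2(u_t,h)\},\\[2pt] u_{t+1}=\arg\min_h\{\Upsilon(v_t,h)+\frac1{2\mu_t}d^2(u_t,h)\}.\end{cases} \tag{2}$$

Khatibzadeh and Mohebbi [10] carried it over to Hadamard spaces. In both works the step size is restricted by the Lipschitz-type constants of $\Upsilon$. Hieu et al. [8] avoided those constants in Hilbert spaces by the rule

$$\mu_{t+1}=\min\left\{\mu_t,\ \frac{\alpha\,[d^2(u_t,v_t)+d^2(v_t,u_{t+1})]}{2\,[\Upsilon(u_t,u_{t+1})-\Upsilon(u_t,v_t)-\Upsilon(v_t,u_{t+1})]_+}\right\}, \tag{3}$$

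where a quotient with zero denominator is ignored. Self-adaptive methods were then analysed on Hadamard manifolds by Fan et al. [5] and in Hadamard spaces by Aremu et al. [2]. For several bifunctions, Hieu et al. [7] and Hieu [6] run (2) in parallel and keep the output farthest from the current point.

Abass [1] combined these devices with the averaging step of Malitsky's golden ratio algorithm [13]. His main result [1, Theorem 3.3] asserts Δ-convergence to a point of $\Omega$. The argument there uses quasilinearization, a two-term energy and a separate computation for the passage to the limit. It also solves the averaging step for one of its endpoints, which requires a linear structure.

We know of no other proof of this theorem. The closest complete arguments are [5, Theorem 1], for one bifunction on a manifold, and [6, Theorem 3.1], for several bifunctions in a Hilbert space with a fixed step size. Our contributions, measured against these three proofs, are as follows.

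1. We prove the theorem in every Hadamard space, for every $m$ and every averaging parameter $\varphi>1$, assuming conditions (B1)–(B4) below and $\Omega\ne\emptyset$. The step size rule of [1] is corrected to agree with (3). As printed, it makes the theorem false (Example 4.1).
2. We treat the averaging as a Mann step [14] for the averaged points. This removes the energy of [1].
3. We obtain the basic estimate by adding two metric inequalities. This replaces the quasilinearization of [1] and the subgradients, exponential maps and comparison triangles of [5].
4. We show that a single displacement $\delta_t$ tends to zero, and bound the residuals of all $m$ problems by multiples of it. This replaces the succession of residual limits in [6], and the separate inequality used to pass to the limit in [1, 6].

The individual tools are known, and Remark 3.5 credits them. What is new is the shorter route through them.

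Section 2 fixes the terminology, Section 3 contains the algorithm and the proof, and Section 4 explains the correction through two exact computations.

## 2. Preliminaries

A *Hadamard space* is a complete CAT(0) space. Any two of its points $x,y$ are joined by a unique geodesic. For $\lambda\in[0,1]$, the point $(1-\lambda)x\oplus\lambda y$ of this geodesic at distance $\lambda d(x,y)$ from $x$ satisfies

$$d^2((1-\lambda)x\oplus\lambda y,z)\le(1-\lambda)d^2(x,z)+\lambda d^2(y,z)-\lambda(1-\lambda)d^2(x,y) \tag{4}$$

for all $z\in\mathcal H$. This inequality characterizes CAT(0) spaces among geodesic spaces [3]. A function on $\mathcal H$ is *convex* if it is convex along every geodesic.

**Definition 2.1.** For a bounded sequence $X=\{x_t\}$, put $r(z,X)=\limsup_t d(z,x_t)$. The sequence *Δ-converges* to $p$ if $p$ is the unique minimizer of $r(\cdot,X')$ for every subsequence $X'$ of $X$.

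If $d(x_t,y_t)\to0$, corresponding subsequences of $\{x_t\}$ and $\{y_t\}$ have the same function $r$. So if one of these sequences Δ-converges to $p$, the other does too.

Each bifunction $\Upsilon=\Upsilon_i$ is subject to the conditions of [1]:

- **(B1)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous for each $x$.
- **(B2)** $\limsup_t\Upsilon(x_t,y)\le\Upsilon(x,y)$ for each $y$, whenever $\{x_t\}$ Δ-converges to $x$.
- **(B3)** There are $g_1,g_2>0$ such that $\Upsilon(x,z)-\Upsilon(x,y)-\Upsilon(y,z)\le g_1d^2(x,y)+g_2d^2(y,z)$ for all $x,y,z$.
- **(B4)** $\Upsilon(x,y)\ge0$ implies $\Upsilon(y,x)\le0$.

Apart from (4), we quote only two textbook facts. The second serves only to make the algorithm well defined.

**Lemma 2.2.** *Let $\mathcal H$ be a Hadamard space.*

(i) [3, 11] *Every bounded sequence in $\mathcal H$ has a Δ-convergent subsequence.*

(ii) [3, 9] *If $\psi:\mathcal H\to\mathbb R$ is convex and lower semicontinuous, $u\in\mathcal H$ and $\mu>0$, then $\psi+\frac1{2\mu}d^2(u,\cdot)$ has a unique minimizer.*

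The next inequality is also standard, and we include its proof.

**Lemma 2.3.** *The minimizer $p$ in Lemma 2.2 (ii) satisfies*

$$2\mu[\psi(p)-\psi(h)]\le d^2(u,h)-d^2(u,p)-d^2(p,h)\quad\text{for all } h\in\mathcal H. \tag{5}$$

*Proof.* Put $G=2\mu\psi+d^2(u,\cdot)$. For $0<\lambda<1$, convexity and (4) give

$$G(p)\le G((1-\lambda)p\oplus\lambda h)\le(1-\lambda)G(p)+\lambda G(h)-\lambda(1-\lambda)d^2(p,h).$$

Hence $G(p)\le G(h)-(1-\lambda)d^2(p,h)$. Let $\lambda\to0$. □

## 3. Main results

**Algorithm 3.1.** *Parallel extragradient method with golden ratio.*

**Initialization:** Take $u_0,w_1\in\mathcal H$, $\mu_1>0$, $\alpha\in(0,1)$, $\varphi\in(1,\infty)$ and numbers $\sigma_t\ge0$ with $\sum_t\sigma_t<\infty$. For $t=1,2,\dots$, perform the following steps.

**Step 1:** Set $u_t=\frac{\varphi-1}{\varphi}w_t\oplus\frac1\varphi u_{t-1}$.

**Step 2:** For each $i$, set $v_t^i=\arg\min_{h\in\mathcal H}\{\Upsilon_i(u_t,h)+\frac1{2\mu_t}d^2(u_t,h)\}$.

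**Step 3:** For each $i$, set $w_{t+1}^i=\arg\min_{h\in\mathcal H}\{\Upsilon_i(v_t^i,h)+\frac1{2\mu_t}d^2(u_t,h)\}$.

**Step 4:** Let $w_{t+1}$ be any of the points $w_{t+1}^i$ farthest from $u_t$. With

$$S_t^i=d^2(u_t,v_t^i)+d^2(v_t^i,w_{t+1}^i),\qquad D_t^i=\Upsilon_i(u_t,w_{t+1}^i)-\Upsilon_i(u_t,v_t^i)-\Upsilon_i(v_t^i,w_{t+1}^i),$$

and with $\min\emptyset=+\infty$, set

$$\mu_{t+1}=\min\Big\{\mu_t+\sigma_t,\ \min_{i:\,D_t^i>0}\frac{\alpha S_t^i}{2D_t^i}\Big\}. \tag{6}$$

**Remark 3.2.** This is Algorithm 3.1 of [1], with one correction and two conventions.

(a) The middle term of $D_t^i$ is printed as $\Upsilon_i(v_t^i,u_t)$ in [1, (12)]. We use $\Upsilon_i(u_t,v_t^i)$, which is the term occurring in (3), in (B3) and in the proof given there [1, (20)].

(b) The inner minimum in (6) runs over those $i$ with $D_t^i>0$. This is the reading required by [1, (16)]; see also Example 4.2.

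(c) We let the iteration run forever. One may stop when $v_t^i=u_t$ for all $i$, since (5) then gives $u_t\in\Omega$.

From now on we write

$$\delta_t=d(u_t,w_{t+1})=\max_i d(u_t,w_{t+1}^i),\qquad c=\tfrac{1-\alpha}{2}.$$

**Lemma 3.3.** *Suppose that every $\Upsilon_i$ satisfies (B1) and (B3). Then $\inf_t\mu_t>0$, and there is $N$ such that, for all $t\ge N$, all $i$ and all $h\in\mathcal H$,*

$$c\,d^2(u_t,v_t^i)-2\mu_t\Upsilon_i(v_t^i,h)\ \le\ d^2(u_t,h)-d^2(w_{t+1}^i,h)\ \le\ 2\delta_t\,d(u_t,h). \tag{7}$$

*Proof.* Let $g$ be the largest of the constants in (B3) for $\Upsilon_1,\dots,\Upsilon_m$. Then $D_t^i\le gS_t^i$, so $\mu_t\ge\min\{\mu_1,\alpha/(2g)\}$ by induction. Moreover, $\mu_t+\sum_{s\ge t}\sigma_s$ is nonincreasing. Hence $\mu_t$ has a positive limit, and $\alpha\mu_t/\mu_{t+1}\to\alpha<1-c$. Since (6) gives $2\mu_{t+1}D_t^i\le\alpha S_t^i$ whatever the sign of $D_t^i$, there is $N$ with

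$$2\mu_tD_t^i\le(1-c)S_t^i\quad\text{for all } t\ge N \text{ and all } i. \tag{8}$$

Fix such $t$ and $i$, and drop the indices, writing $w$ for $w_{t+1}^i$. Applying (5) to Steps 2 and 3 gives

$$\begin{aligned}2\mu[\Upsilon(u,v)-\Upsilon(u,w)]&\le d^2(u,w)-S,\\ 2\mu[\Upsilon(v,w)-\Upsilon(v,h)]&\le d^2(u,h)-d^2(u,w)-d^2(w,h).\end{aligned}$$

Their sum is

$$S-2\mu D-2\mu\Upsilon(v,h)\le d^2(u,h)-d^2(w,h).$$

By (8), $S-2\mu D\ge cS\ge c\,d^2(u,v)$, which proves the left inequality in (7). For the right one, use $a^2-b^2\le2a(a-b)$ with $a=d(u,h)$ and $b=d(w,h)$, noting that $a-b\le d(u,w)\le\delta_t$. □

**Theorem 3.4.** *Let $\mathcal H$ be a Hadamard space, let $\Upsilon_1,\dots,\Upsilon_m$ satisfy (B1)–(B4), and let $\Omega\ne\emptyset$. Then the sequences $\{w_t\}$ and $\{u_t\}$ of Algorithm 3.1 Δ-converge to the same point of $\Omega$.*

*Proof.* Let $t\ge N$. We make three choices of $h$ in (7).

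*First, take $h=q\in\Omega$.* By (B4), $\Upsilon_i(v_t^i,q)\le0$ for every $i$, so the left inequality gives $d(w_{t+1},q)\le d(u_t,q)$. Applying (4) to $u_{t+1}=\frac{\varphi-1}{\varphi}w_{t+1}\oplus\frac1\varphi u_t$, we get

$$d^2(u_{t+1},q)\le d^2(u_t,q)-\frac{\varphi-1}{\varphi^2}\,\delta_t^2. \tag{9}$$

Thus $\ell(q)=\lim_t d(u_t,q)$ exists for each $q\in\Omega$, the sequence $\{u_t\}$ is bounded, and $\delta_t\to0$.

*Second, take $h=v_t^i$.* Since $\Upsilon_i(v_t^i,v_t^i)=0$, the outer terms of (7) give

$$d(u_t,v_t^i)\le 2\delta_t/c\to0. \tag{10}$$

*Third, take any fixed $h$.* The outer terms of (7) give

$$\Upsilon_i(v_t^i,h)\ge-\delta_t\,d(u_t,h)/\mu_t\to0. \tag{11}$$

Now let $X$ be any subsequence of $\{u_t\}$. By Lemma 2.2 (i), it has a subsequence $X'=\{u_{t_k}\}$ that Δ-converges to some $p$. By (10), each $\{v_{t_k}^i\}$ also Δ-converges to $p$. Then (B2) and (11) yield $\Upsilon_i(p,h)\ge0$ for all $i$ and $h$, that is, $p\in\Omega$. Consequently, for every $z\ne p$,

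$$r(p,X)=\ell(p)=r(p,X')<r(z,X')\le r(z,X).$$

So $p$ is the unique minimizer of $r(\cdot,X)$. As $r(\cdot,X)=\ell$ on $\Omega$, the point $p$ is also the unique minimizer of $\ell$ on $\Omega$, and therefore does not depend on $X$. This says that $\{u_t\}$ Δ-converges to $p$. Since $d(u_t,w_{t+1})=\delta_t\to0$, so does $\{w_t\}$. □

**Remark 3.5.** The ingredients have the following sources.

- The left half of (7) is a metric form of [5, (10)], which is also used there with a free test point. Adding two proximal inequalities is the device of Nemirovski's analysis of the prox-method [15].
- The right half of (7) is used, with $h$ a solution, in [6, proof of Theorem 3.1, Claim 2].
- Estimate (10) is the counterpart of a familiar comparison between the two extragradient displacements for Lipschitz operators.
- The step size argument follows [8] and, for summable increments, [12].
- The last paragraph of the proof is Opial's argument [16]; see [4] for Hadamard spaces.

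A nonempty closed convex subset of a Hadamard space is itself a Hadamard space. Theorem 3.4 therefore covers constrained problems as well.

**Corollary 3.6.** *Let $\Gamma\subset\mathcal H$ be nonempty, closed and convex. Suppose that $\Upsilon_1,\dots,\Upsilon_m$ satisfy (B1)–(B4) on $\Gamma$ and have a common equilibrium point on $\Gamma$. If $u_0,w_1\in\Gamma$ and Steps 2 and 3 minimize over $\Gamma$, then $\{w_t\}$ Δ-converges in $\Gamma$ to such a point.*

The case $m=1$, $\Gamma=\mathcal H$ is [1, Corollary 3.4], with the step size rule (6).

## 4. Numerical Examples

Both examples are computed exactly. They show that the theorem fails if either Remark 3.2 (a) or Remark 3.2 (b) is disregarded.

**Example 4.1.** Let $\mathcal H=\mathbb R$, $m=1$ and $\Upsilon(x,y)=x(y-x)$. Conditions (B1) and (B2) are clear. The identities

$$\Upsilon(x,z)-\Upsilon(x,y)-\Upsilon(y,z)=(x-y)(z-y),\qquad \Upsilon(x,y)+\Upsilon(y,x)=-(x-y)^2$$

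give (B3) and (B4), and $\Omega=\{0\}$. Steps 2 and 3 read

$$v_t=(1-\mu_t)u_t,\qquad w_{t+1}=(1-\mu_t+\mu_t^2)u_t.$$

Choose $u_0=w_1=\mu_1=1$, $\sigma_t=0$, $\alpha=\frac12$ and $\varphi=2$. Then $u_1=1$, $v_1=0$ and $w_2=1$.

With the rule printed in [1, (12)], the bracket in the denominator is

$$\Upsilon(u_1,w_2)-\Upsilon(v_1,u_1)-\Upsilon(v_1,w_2)=0.$$

So $\mu_2=1$ and the first iteration repeats forever. The stopping test is never met, and $w_t=1\notin\Omega$ for all $t$.

With rule (6), we have $D_t=\mu_t^3u_t^2$ and $S_t=(\mu_t^2+\mu_t^4)u_t^2$. Hence $\mu_{t+1}=\min\{\mu_t,(1+\mu_t^2)/(4\mu_t)\}$, so $\mu_t=\frac12$ for $t\ge2$. It follows that $w_t=\frac34\left(\frac78\right)^{t-3}$ for $t\ge3$, which tends to the solution.

**Example 4.2.** Keep the data of Example 4.1 and add the bifunction $\Upsilon_2\equiv0$. Then $\Omega=\{0\}$ still, and the second index always has $w_{t+1}^2=u_t$ and $D_t^2=0$. If the step size were reduced only when all the $D_t^i$ are positive, we would again have $\mu_t=w_t=1$ for all $t$. Under (6), the iterates are the convergent ones of Example 4.1.

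## 5. Conclusion

Under (B1)–(B4) and the existence of a common solution, and with the step size rule (6), the Δ-convergence theorem of [1] follows from the single estimate (7). Testing it at a solution gives Fejér monotonicity and $\delta_t\to0$. Testing it at $v_t^i$ and at an arbitrary point bounds the residuals of every problem in terms of $\delta_t$. The golden ratio step enters only through one use of (4), which explains why every $\varphi>1$ is admissible.
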